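# Exact Generalisation and Forgetting of Orthogonal Gradient Descent beyond the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Gradient Descent (OGD) is immune to Catastrophic Forgetting as long as the Neural Tangent Kernel stays constant. When the kernel moves, OGD forgets, and existing theory does not say by how much. We solve OGD on two-layer networks, with Gaussian inputs and one linearised update per task, when the number of samples $N$ is any fixed fraction of the number of parameters $p$. In this regime the kernel changes by a non-vanishing amount. We obtain explicit formulas for the test error, the training error and the forgetting of every task. With an unlimited memory, forgetting is of order $N/p$ for ReLU networks and $(N/p)^2$ for smooth activations. From a small initialisation it does not vanish with overparameterisation, and it follows an arcsine law. Finally, we prove that no schedule for refreshing the stored Jacobians between tasks, OGD+ included, removes the $N/p$ term.

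## 1 Introduction

In Continual Learning, one model is trained on a sequence of tasks and must remain accurate on the earlier ones. OGD (Farajtabar et al., 2020) stores the gradients of past predictions and moves only in directions orthogonal to them.

Bennani, Doan and Sugiyama (2020) analysed OGD in the Neural Tangent Kernel (NTK) regime (Jacot et al., 2018), where these gradients never change. They proved that it forgets nothing, and they bounded its generalisation error. Their experiments nevertheless show substantial forgetting. Their variant OGD+, which recomputes the stored gradients after each task, helps on some benchmarks but not on the most overparameterised ones. They asked for a theory of OGD outside the NTK regime.

We give such a theory for two-layer networks. Our contributions are the following:

1. For every ratio $N/p<1$, we reduce OGD to an explicit recursion on scalar Gaussian variables (Sec. 4, Thm. 1).
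2. We compute the test error, the training error and the forgetting of each task exactly (Sec. 5, Thm. 2).
3. We deduce an arcsine law of retention at small initialisation, an effect of the curriculum which is absent from the NTK regime, and the rate $(N/p)^2$ for smooth activations (Cor. 2 and 3).
4. For ReLU networks, we find the leading term of the forgetting for every refresh schedule. It has order $N/p$ and contains a positive part which no schedule changes (Sec. 6, Thm. 3).

## 2 Related works

Most guarantees for OGD assume a constant Jacobian (Bennani et al., 2020; Doan et al., 2021). Under that assumption, unregularised OGD returns the minimum-norm interpolant of all the data (Min et al., 2022).

For nonlinear models, Lanzillotta et al. (2023) prove that OGD does not forget within a local quadratic approximation. The closest work in its aim is by Ma et al. (2026). They split the forgetting of a projected update into terms which include staleness and a finite-step remainder. They bound these terms by smoothness constants and step lengths, with a tight planar example. We compute the step lengths and the forgetting themselves, in a network where the kernel moves.

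Without projection, forgetting has been studied for linear models (Evron et al., 2022), for online learning at fixed width (Lee et al., 2021), and for very wide networks (Taheri et al., 2025). Graldi et al. (2025) relate it to the amount of feature learning.

Our regime is the one near the interpolation threshold, where Montanari and Zhong (2022) analyse the linearised network. Montanari and Urbani (2025) study gradient flow on a single task in this regime, using a Gaussian surrogate and methods from physics. We borrow their order of limits and their use of the symmetry between neurons. The separate role of the linear part of the network appears in both works. Our proof starts from state evolution for Gaussian matrices (Bayati and Montanari, 2011; Yang, 2020; Yang and Hu, 2021), and takes the large-width limit for the network itself.

## 3 Preliminaries

**Notation.** Tasks are indexed by $\tau$, updates by $k,l$, and neurons by $i$. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

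### 3.1 Continual Learning

The network has even width $m$ and $p=md$ trainable parameters $W\in\mathbb R^{m\times d}$:
$$f_W(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma((Wx)_i),\qquad \sigma(z)=z+\varphi(z).$$
Half of the $a_i$ equal $1$ and half equal $-1$. The function $\varphi$ is even, Lipschitz, non-constant and $C^1$ away from $0$, and we set $\varphi'(0)=0$. Up to a constant factor, this covers ReLU ($\varphi=|\cdot|$), leaky ReLU, GELU, SiLU and softplus.

There are $T$ tasks. Task $\mathcal T_\tau$ has $n_\tau=\lfloor\alpha_\tau p\rfloor$ independent samples
$$x\sim\mathcal N(0,I_d/d),\qquad y=f_{U_\tau}(x)+\nu_\tau,\qquad \nu_\tau\sim\mathcal N(0,\varsigma_\tau^2),$$
with $\alpha_\tau,\varsigma_\tau>0$. We write $t_k=\alpha_1+\dots+\alpha_k$ and assume that $\alpha:=t_T=\lim N/p$ is less than $1$.

Training starts from $W_0=U_0$. The entries of $(U_0,\dots,U_T)$ are i.i.d. $\mathcal N(0,\Gamma)$ across the $p$ positions. The matrix $\Gamma$ describes the similarity between the tasks and the initialisation. It is arbitrary, except that $q_0:=\Gamma_{00}>0$.

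### 3.2 OGD for Continual Learning

On task $\mathcal T_k$, we set $W_k=W_{k-1}+\Delta_k$, where $\Delta_k$ minimises
$$\varepsilon\|\Delta\|_F^2+\sum_{\tau\le k}\ \sum_{(x,y)\in\mathcal T_\tau}\big(\langle\nabla f_{W_{j(\tau,k)}}(x),\Delta\rangle-r_{\tau k}\big)^2.\tag{1}$$
Here $r_{kk}=y-f_{W_{k-1}}(x)$, and $r_{\tau k}=0$ for $\tau<k$.

When the gradients are linearly independent, the limit $\varepsilon\to0$ is the shortest step that fits the linearised network to $\mathcal T_k$ and is orthogonal to all stored gradients. This is the projected kernel regression of Bennani et al. (2020, Thm. 1), without ridge and with the Jacobian of the current network.

The *schedule* $j(\tau,k)\in\{\tau-1,\dots,k-1\}$ says when the stored gradients were computed:

- $j=\tau-1$ keeps the gradients used to learn the task, as in Min et al. (2022). We call this algorithm **OGD**.
- $j=\min(\tau,k-1)$ stores them at the end of the task, as in Farajtabar et al. (2020).
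- $j=k-1$ replaces all of them after every task. This is **OGD+**.

Sections 4 and 5 treat OGD. Section 6 treats all schedules.

Let $\mathrm{Test}_{\tau k}$ and $\mathrm{Train}_{\tau k}$ be the population and empirical mean squared errors of $f_{W_k}$ on $\mathcal T_\tau$. We measure forgetting by
$$\mathrm{Forg}_\tau=\frac1{n_\tau}\sum_{(x,y)\in\mathcal T_\tau}\big(f_{W_T}(x)-f_{W_\tau}(x)\big)^2 .$$
In the NTK regime, exact projection makes this quantity zero (Bennani et al., 2020, Thm. 2).

### 3.3 The proportional regime

We send $d\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. Precisely, $Q\rightsquigarrow Q^\star$ means that $Q$ converges in probability to a constant $Q_{m,\varepsilon}$ as $d\to\infty$, and that
$$\limsup_{\varepsilon\to0}\ \limsup_{m\to\infty}\ |Q_{m,\varepsilon}-Q^\star|=0 .$$
We write $Q\rightsquigarrow Q^\star+o(\alpha)$ if the left side is $o(\alpha)$. Whenever $\alpha\to0$, the ratios $\alpha_\tau/\alpha$ are fixed.

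## 4 Convergence: Continual Learning as a scalar Gaussian recursion

### 4.1 Convergence theorem

Let $u=(u_0,\dots,u_T)$ and $u'$ be independent $\mathcal N(0,\Gamma)$ vectors. We construct a variable $w_k$, which describes the preactivation of one neuron after task $k$, and a variable $b_k$, which describes the linear part of the network. Start from $w_0=u_0$ and $b_0=u_0'$.

At step $k$, write $w=w_{k-1}$ and $q=\mathbb Ew^2$, and define the numbers
$$\gamma_k=\mathbb E\varphi'(w)^2,\qquad \eta_k=\frac{\alpha_k}{\gamma_k},\qquad \zeta_k=\frac{\operatorname{Var}(w\varphi'(w))-\gamma_kq}{q^2},$$
$$\beta_k=\mathbb E\varphi'(w)\varphi'(u_k),\qquad \chi_k=\frac{\operatorname{Cov}\big(w\varphi'(w),\varphi(u_k)-\varphi(w)\big)-\beta_k\mathbb E[wu_k]}{q}.$$
Put $B_k=\sum_{\tau\le k}\eta_\tau$ and $Z_k=\sum_{\tau\le k}\eta_\tau\zeta_\tau$. Then define the variables
$$h_k=\beta_ku_k+\chi_ku_0,\qquad \omega_k=\eta_k\Big(h_k-\frac{Z_k\,\mathbb E[h_ku_0]}{1+q_0Z_k}\,u_0\Big),\qquad b_k=\frac1{B_k}\sum_{\tau\le k}\eta_\tau u_\tau'.\tag{2}$$
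Finally, set $w_k=w_{k-1}+\delta_k$. The increment $\delta_k$ is centred, jointly Gaussian with $u,\delta_1,\dots,\delta_{k-1}$, and independent of $u'$. Its covariances are
$$\mathbb E[\delta_ku_a]=\mathbb E[\omega_ku_a]\quad(0\le a\le T),\qquad \mathbb E[\delta_k\delta_l]=0\quad(l<k),$$
$$\mathbb E\delta_k^2=\frac{\eta_k}{1-t_k}\Big[\varsigma_k^2+\operatorname{Var}\big(\varphi(u_k)-\varphi(w)\big)+\frac{B_{k-1}}{B_k}\|u_k'-b_{k-1}\|^2-\mathbb E[\omega_kh_k]\Big].\tag{3}$$

**Theorem 1 (OGD as a Gaussian recursion).** *For every $\alpha<1$, this recursion is well defined, and the OGD iterates satisfy*
$$\tfrac1p\langle W_k,W_l\rangle\rightsquigarrow\mathbb E[w_kw_l],\qquad \tfrac1p\langle W_k,U_a\rangle\rightsquigarrow\mathbb E[w_ku_a].$$

The bracket in (3) measures how different the new task is from what has been learned. The factor $1/(1-t_k)$ is the cost of the directions that are already occupied.

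### 4.2 Movement of the weights and of the kernel

**Corollary 1.** *For $k\ge1$ and a fresh input $x$,*
$$\tfrac1p\|W_k-W_0\|_F^2\rightsquigarrow\sum_{l\le k}\mathbb E\delta_l^2>0,$$
$$\mathbb E_x\|\nabla f_{W_k}(x)-\nabla f_{W_0}(x)\|_F^2\rightsquigarrow\mathbb E\big(\varphi'(w_k)-\varphi'(w_0)\big)^2>0 .$$

The network is therefore outside the NTK regime for every $\alpha>0$.

## 5 OGD: what is learned and what is forgotten

### 5.1 Memorisation and generalisation

For $\tau\le k$, with $\nu_\tau$ independent of the other variables, define:

- the *test residual* $g_{\tau k}=\nu_\tau+u_\tau'-b_k+\varphi(u_\tau)-\varphi(w_k)$;
- the *retention* $\rho_{\tau k}=\mathbb E[\varphi'(w_{\tau-1})\varphi'(w_k)]/\gamma_\tau$;
- the *Taylor remainder* $D_{\tau k}=\varphi(w_k)-\varphi(w_{\tau-1})-\varphi'(w_{\tau-1})(w_k-w_{\tau-1})$;
- the *training residual* $e_{\tau k}=(1-\rho_{\tau k})\,g_{\tau k}-\rho_{\tau k}D_{\tau k}$.

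**Theorem 2 (Exact generalisation and forgetting of OGD).** *For every $\alpha<1$ and $\tau\le k\le T$,*
$$\mathrm{Test}_{\tau k}\rightsquigarrow\operatorname{Var}g_{\tau k},\qquad \mathrm{Train}_{\tau k}\rightsquigarrow\operatorname{Var}e_{\tau k},\qquad \mathrm{Forg}_\tau\rightsquigarrow\operatorname{Var}(e_{\tau T}-e_{\tau\tau}).$$

A constant Jacobian corresponds to $\rho=1$ and $D=0$, and then nothing is forgotten. As $\rho$ falls to $0$, a stored sample comes to have the same error as a test sample, although every later update was orthogonal to its stored gradient.

### 5.2 The impact of the initialisation scale

**Corollary 2 (Random labels and small initialisation).** *Take ReLU, $U_1=\dots=U_T=0$ and $\alpha_\tau=\alpha/T$, and let $q_0\to0$ in the limits of Theorem 2.*

*(i) If all $\varsigma_\tau=\varsigma$, the final test error tends to $\varsigma^2(1-\alpha)^{-(1-2/\pi)}$ as $T\to\infty$.*

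*(ii) If all $\varsigma_\tau=\varsigma$, then as $\alpha\to0$,*
$$\mathrm{Train}_{\tau k}\to\varsigma^2\Big(1-\frac2\pi\arcsin\sqrt{\frac{\tau-1}{k}}\Big)^2 .$$
*If next $T\to\infty$, the average of $\mathrm{Train}_{\tau\tau}$ over the tasks tends to $0$, while the average of $\mathrm{Train}_{\tau T}$ tends to $(\frac12-\frac2{\pi^2})\varsigma^2$.*

*(iii) The final test error in excess of the noise is minimised exactly by the orders which present the tasks by non-increasing $\varsigma_\tau$.*

By (ii), a typical task is fitted when it arrives, yet about 30% of the label variance is eventually lost. This happens with an unlimited memory, however large $p/N$ is. The exponent in (i) also differs from that of isotropic minimum-norm regression, whose error on pure noise is $\varsigma^2/(1-\alpha)$ (Hastie et al., 2022).

**Consequences for Curriculum Learning.** With a constant Jacobian, unregularised OGD returns the same interpolant for every order of the tasks. Part (iii) shows that the variation of the kernel makes the order matter.

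### 5.3 Smooth activations

**Corollary 3.** *Suppose that $\varphi$ has three bounded continuous derivatives. For fixed $q_0$ and $\tau<T$, the limit of $\mathrm{Forg}_\tau$ is $\Theta(\alpha^2)$ as $\alpha\to0$.*

## 6 The impact of refreshing the Jacobians

We now take ReLU, for which $b_k=t_k^{-1}\sum_{\tau\le k}\alpha_\tau u_\tau'$. Define
$$\Lambda_k=\varsigma_k^2+\operatorname{Var}(|u_k|-|u_0|),\qquad \theta_{l,k}=\Big(\frac1{q_0}\sum_{n=l+1}^k\alpha_n\Big[\Lambda_n+\frac{t_{n-1}}{t_n}\|u_n'-b_{n-1}\|^2\Big]\Big)^{1/2}.$$
To leading order, $\theta_{l,k}$ is the angle through which a neuron turns between tasks $l$ and $k$.

**Theorem 3 (Forgetting under every refresh schedule).** *Take ReLU, any schedule $j$, and $\tau<T$. Put $\vartheta=\theta_{\tau-1,T}-\theta_{\tau-1,\tau}$. As $\alpha\to0$,*
$$\mathrm{Forg}_\tau\rightsquigarrow\frac4{\pi^2}\,\vartheta^2\Lambda_\tau+\frac4{\pi^2}\Big\|\vartheta\,(u_\tau'-b_\tau)+\sum_{l>\tau}\theta_{j(\tau,l),T}\,(b_{l-1}-b_l)\Big\|^2+o(\alpha).$$

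The first term is positive, has order $N/p$, and does not depend on the schedule. The second vanishes when the teachers coincide, and then OGD and OGD+ forget equally at leading order. If the tasks also have equal sizes and noise levels, the formula becomes
$$\mathrm{Forg}_\tau\rightsquigarrow\frac{4\Lambda^2}{\pi^2q_0}\,\frac{\alpha}{T}\,\big(\sqrt{T-\tau+1}-1\big)^2+o(\alpha).\tag{4}$$

The mechanism is as follows. A sample is memorised by small displacements of its preactivations, aligned with their signs. A later update of size $\theta$ flips a fraction $\theta/\pi$ of these signs, which changes the prediction at first order in $\theta$. Even a fresh Jacobian does not see the flips. This is qualitatively consistent with Table 1 of Bennani et al. (2020), where OGD+ does not improve on OGD on the most overparameterised benchmarks.

The flips can instead be corrected after they occur. In the spirit of functional regularisation (Pan et al., 2020), store one output per sample and use
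$$r_{\tau k}=f_{W_\tau}(x)-f_{W_{k-1}}(x)\qquad(\tau<k)$$
in (1). We call this the *anchored* update.

**Proposition 1.** *In the setting of (4), the anchored update replaces the factor $(\sqrt{T-\tau+1}-1)^2$ by $(\sqrt{T-\tau+1}-\sqrt{T-\tau})^2$.*

For an old task, this divides the leading term by about $4(T-\tau)^2$.

## 7 Conclusion

We computed the generalisation and the forgetting of OGD in a regime where the kernel moves. Forgetting is governed by the rotation of the neurons, which orthogonal projection does not prevent. Its size depends on the smoothness of the activation and on the initialisation scale, as well as on overparameterisation.

The results assume Gaussian inputs, a fixed output layer, one linearisation per task and the order of limits of Sec. 3.3. For refreshed Jacobians, we solved the limit equations only to leading order in $N/p$. Deeper networks and several linearisations per task remain open.

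## References

- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. A. Bennani, T. Doan, M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.
- T. Doan, M. Bennani, B. Mazoure, G. Rabusseau, P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- M. Farajtabar, N. Azizan, A. Mott, A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.
- J. Graldi et al. The importance of being lazy: scaling limits of continual learning. *ICML*, 2025.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
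- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- G. Lanzillotta, S. P. Singh, B. Grewe, T. Hofmann. Towards guarantees for parameter isolation in continual learning. arXiv:2310.01165, 2023.
- S. Lee, S. Goldt, A. Saxe. Continual learning in the teacher-student setup: impact of task similarity. *ICML*, 2021.
- Q. Ma, D. Wang, J. Liu, I. King. Why constrained updates still forget: a functional-path analysis of continual SFT. arXiv:2610.30191, 2026.
- Y. Min et al. ORFit: one-pass learning via bridging orthogonal gradient descent and recursive least-squares. arXiv:2207.13853, 2022.
- A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.*, 2022.
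- P. Pan et al. Continual deep learning by functional regularisation of memorable past. *NeurIPS*, 2020.
- H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.
- G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
- G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.

## A Proofs overview

**Infinite dimension (App. B.1).** As $d\to\infty$, each data matrix becomes the sum of a Gaussian field and a *reaction*. The reaction records the dependence of the weights on the data. Lemma 1 shows that each update adds only one new generator to this description.

**Infinite width (App. B.2).** By symmetry, the neurons split into a bulk and two collective directions. One direction carries the linear part of the network and the other disappears. Lemma 4 gives the resulting scalar equations.

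**Solving the equations.** We solve them exactly for OGD in App. B.3 and C, and at leading order for all schedules in App. D.

In App. B.1 and B.2, either the schedule is that of OGD, or the activation is ReLU. The anchored update is allowed.

## B Missing proofs of Section 4: Convergence

Write $F(z)=m^{-1/2}\sum_ia_i\sigma(z_i)$ and $s(z)=\nabla F(z)$. Then $f_W(x)=F(Wx)$ and $\nabla f_W(x)=s(Wx)x^\top$. The Euclidean norm $|s(z)|$ is bounded uniformly in $z$ and $m$.

### B.1 The limit of infinite dimension

Fix $m\ge4$ and $\varepsilon>0$. Let $X_\tau\in\mathbb R^{n_\tau\times d}$ be the input matrix of task $\tau$. We use the following known result (the Master Theorem of Yang, 2020, and Yang and Hu, 2021; the former treats rectangular matrices).

**State evolution.** A *program* builds finitely many vectors from the rows of the $U_a$ and the noise vectors. It uses linear combinations, entrywise smooth Lipschitz maps, and products with $X_\tau$ or $X_\tau^\top$. The joint empirical law of the vectors in any one space converges in probability, in Wasserstein-2 distance. The limit variables $\mathsf Z^v$ are obtained by the same operations, except that
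$$\mathsf Z^{X_\tau v}=\hat{\mathsf Z}^{X_\tau v}+\sum_y\mathsf Z^y\,\mathbb E\frac{\partial\mathsf Z^v}{\partial\hat{\mathsf Z}^{X_\tau^\top y}},\qquad \mathsf Z^{X_\tau^\top y}=\hat{\mathsf Z}^{X_\tau^\top y}+\alpha_\tau m\sum_v\mathsf Z^v\,\mathbb E\frac{\partial\mathsf Z^y}{\partial\hat{\mathsf Z}^{X_\tau v}} .$$
The sums run over the earlier products. The $2T$ hatted families are centred Gaussian, and are independent of each other and of the initial variables. Their covariances are $\mathbb E\mathsf Z^v\mathsf Z^{v'}$ and $\alpha_\tau m\,\mathbb E\mathsf Z^y\mathsf Z^{y'}$ respectively.

**Operator form.** Apply this to all programs with rational coefficients and maps from a countable dense family, using nonlinear maps only in the spaces $\mathbb R^{n_\tau}$. Let $H$ be the closed span of the variables attached to $\mathbb R^d$. Let $L^2_\tau$ be the $L^2$ space generated by those attached to $\mathbb R^{n_\tau}$. The rules
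$$I_\tau\mathsf Z^v=\hat{\mathsf Z}^{X_\tau v},\qquad J_\tau\mathsf Z^y=(\alpha_\tau m)^{-1/2}\hat{\mathsf Z}^{X_\tau^\top y}$$
extend to isometries $I_\tau:H\to L_\tau^2$ and $J_\tau:L_\tau^2\to H$. The field $I_\tau$ is Gaussian and independent of $\nu_\tau$. The ranges of the $J_\tau$ are orthogonal to each other and to the rows of the $U_a$.

Define the reaction $R_\tau=(\alpha_\tau m)^{-1/2}J_\tau^*$. By Gaussian integration by parts,
$$X_\tau\ \text{ becomes }\ I_\tau+R_\tau,\qquad X_\tau^\top\ \text{ becomes }\ \alpha_\tau m\,I_\tau^*+(\alpha_\tau m)^{1/2}J_\tau .$$
These operators act row by row on $H^m$. We give $H^m$ the inner product $\langle V,V'\rangle=m^{-1}\sum_i\langle V_i,V_i'\rangle$, which is the limit of the Frobenius product divided by $p$. Orthogonality of the ranges gives
$$\sum_\tau\alpha_\tau\,\mathbb E|R_\tau V|^2\le\|V\|^2.\tag{5}$$

Say that an element *represents* a sequence of vectors if their normalised distance to every program vector converges in probability to the corresponding limit distance. Representation is preserved by linear combinations and by limits uniform in $d$. It is preserved by the matrices $X_\tau,X_\tau^\top$, whose norms are bounded with high probability. By Lipschitz approximation, it is also preserved by entrywise maps of linear growth that are almost surely continuous under the limit law.

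The minimiser of (1) is a limit of gradient steps, at a geometric rate independent of $d$. Put $z_{\tau k}=(I_\tau+R_\tau)W_k$ and $s_{\tau k}=s(z_{\tau,j(\tau,k)})$. Provided these preactivations have densities, which Lemma 1 proves inductively, $\Delta_k$ is therefore represented by the unique solution of the optimality conditions
$$\Delta_k=\Xi_k+\sum_{\tau\le k}\alpha_\tau m\,I_\tau^*(s_{\tau k}\lambda_{\tau k}),\qquad \Xi_k:=\sum_{\tau\le k}(\alpha_\tau m)^{1/2}J_\tau(s_{\tau k}\lambda_{\tau k}),\tag{6}$$
$$\varepsilon\lambda_{\tau k}=r_{\tau k}-s_{\tau k}\cdot(I_\tau+R_\tau)\Delta_k .\tag{7}$$
Note that $R_\tau U_a=0$. Also $R_\tau\Xi_l=s_{\tau l}\lambda_{\tau l}$ if $l\ge\tau$, and $R_\tau\Xi_l=0$ otherwise.

**Symmetry.** Consider a permutation of the neurons which preserves or exchanges the two sign classes. Apply it to the rows of all the $U_a$, and negate the noise if the classes are exchanged. This preserves the law of the initial variables. It therefore induces isometries of $H$ and $L_\tau^2$ which commute with $I_\tau$, $J_\tau$ and entrywise maps. By uniqueness in (6)–(7), these isometries permute the rows of $\Delta_k$ and $\Xi_k$, and permute $s_{\tau k}$ up to a sign.

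Consequently, all row Gram matrices between these elements commute with such permutations. Put $e=a/\sqrt m$ and $\Pi=\mathrm{Id}-ee^\top-\mathbf 1\mathbf 1^\top/m$. The matrices which commute with them form the algebra
$$\mathfrak A=\operatorname{span}\{\Pi,\ ee^\top,\ \mathbf 1\mathbf 1^\top\}.$$

**Lemma 1 (One generator per task).** *There is $M\in\mathfrak A$ such that, with $K_\tau=\varepsilon+s_{\tau k}^\top Ms_{\tau k}$,*
$$M^{-1}=\mathrm{Id}+\sum_{\tau\le k}\alpha_\tau m\,\mathbb E\big[s_{\tau k}s_{\tau k}^\top/K_\tau\big].\tag{8}$$
*The element $V_k=\Delta_k-M\Xi_k$ is a combination of $U_0,\dots,U_T,\Xi_1,\dots,\Xi_{k-1}$ with coefficients in $\mathfrak A$, and*
$$K_\tau\lambda_{\tau k}=r_{\tau k}-s_{\tau k}\cdot I_\tau\Delta_k-s_{\tau k}\cdot R_\tau V_k.\tag{9}$$
*Moreover, $z_{\tau k}$ has a density on $\mathbb R^m$ for $\tau\le k+1$.*

**Proof.** Brouwer's theorem on $\{M\in\mathfrak A:0\preceq M\preceq\mathrm{Id}\}$ gives (8). Equation (9) is (7) rewritten.

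Let $H_l$ be the span of the rows of the $U_a$ and of $\Xi_1,\dots,\Xi_l$. Let $\mathcal F_{\tau l}$ be the $\sigma$-field generated by $I_\tau H_l$ and $\nu_\tau$. We add to the induction the claim that $\lambda_{\tau l}$ is $\mathcal F_{\tau l}$-measurable. Then $s_{\tau k}$, $r_{\tau k}$ and all of $R_\tau H_{k-1}$ are $\mathcal F_{\tau,k-1}$-measurable.

Let $\perp$ denote the rowwise projection onto $H_{k-1}^\perp$, and put $Y=V_k^\perp$. The fields $I_\tau Y$ and $I_\tau\Delta_k^\perp$ are independent of $\mathcal F_{\tau,k-1}$. Pair (6) with $Y$ and insert (9). The measurable terms vanish, and (8) gives
$$\langle Y,\Delta_k-\Xi_k\rangle=-\langle Y,(M^{-1}-\mathrm{Id})\Delta_k\rangle-\sum_\tau\alpha_\tau\mathbb E\frac{(s_{\tau k}\cdot I_\tau Y)(s_{\tau k}\cdot R_\tau Y)}{K_\tau}.$$
So the last sum equals $-\langle Y,M^{-1}Y\rangle$. We have $(s_{\tau k}\cdot R_\tau Y)^2\le K_\tau|R_\tau M^{-1/2}Y|^2$. Cauchy–Schwarz, (8) and (5) then yield
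$$\langle Y,M^{-1}Y\rangle\le\langle Y,(M^{-1}-\mathrm{Id})Y\rangle^{1/2}\,\langle Y,M^{-1}Y\rangle^{1/2}.$$
This forces $Y=0$. The regression coefficients of $V_k$ on the generators lie in $\mathfrak A$, because all the Gram blocks do. The measurability of $\lambda_{\tau k}$ follows from (9).

It remains to prove the densities. By induction, $z_{k,k-1}=I_kW_{k-1}$ is a non-degenerate Gaussian vector. Since $\sigma'$ is not constant, $s_{kk}$ is not confined to a hyperplane through the origin. By (9),
$$K_k\lambda_{kk}=\nu_k+(\text{a function of the field }I_k),\tag{10}$$
so $\lambda_{kk}\ne0$ almost surely. As $R_k\Xi_k^\perp=s_{kk}\lambda_{kk}$, the rows of $W_k^\perp=\Delta_k^\perp=M\Xi_k^\perp$ are linearly independent. This settles $\tau=k+1$.

For $\tau\le k$, (9) writes $z_{\tau k}$ as an $\mathcal F_{\tau,k-1}$-measurable vector plus $(\mathrm{Id}-Ms_{\tau k}s_{\tau k}^\top/K_\tau)I_\tau\Delta_k^\perp$. The matrix has determinant $\varepsilon/K_\tau>0$, so $z_{\tau k}$ has a conditional density. ∎

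### B.2 The limit of infinite width

We keep $\varepsilon$ fixed, let $m\to\infty$, and pass to subsequences freely. We omit $\tau$ when it plays no role.

A sequence of variables is *tame* if it is bounded in every $L^r$, $r<\infty$. We write $y\approx y'$ if $y-y'\to0$ in every such $L^r$. A vector $n\in\mathbb R^m$ is *negligible* if $\sqrt m\max_i|n_i|\approx0$.

Let $V$ be an $\mathfrak A$-combination of the generators. Decompose it as
$$V=V^\circ+e\,b(V)+\mathbf 1\,\bar V,\qquad V^\circ=\Pi V,\quad b(V)=e^\top V,\quad \bar V=\mathbf 1^\top V/m .$$
By symmetry, the three Gaussian families $\{IV^\circ\}$, $\{Ib(V)\}$ and $\{I\bar V\}$ are independent.

Call $V$ *regular* if $\|V\|$ and $\|b(V)\|$ are bounded and $\bar V\to0$. The $U_a$ are regular. To regular elements $V,W,\dots$ we attach centred, jointly Gaussian scalars $v,w,\dots$ with $\mathbb E[vw]=\lim\langle V,W\rangle$.

A function $\psi$ of these scalars is *admissible* if it is a linear combination of terms $\varphi(w)$ and $\varphi'(w)v$ with $w\ne0$. Every such $\psi$ is even. We write
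$$[\psi]=\psi-\mathbb E\psi,\qquad S[\psi]=m^{-1/2}\sum_ia_i\,\psi\big((IV^\circ)_i,(IW^\circ)_i,\dots\big).$$

**Lemma 2 (Signed sums).** *Let the elements be regular and $\psi,\psi'$ admissible.*

*(i) $S[\psi]$ is tame and centred, and $\mathbb E\,S[\psi]S[\psi']\to\operatorname{Cov}(\psi,\psi')$.*

*(ii) Replacing $V^\circ,W^\circ,\dots$ by $V,W,\dots$ in $S[\psi]$ changes it by a term $\approx0$.*

*(iii) If $w\neq0$, then $s(IW)\cdot\mathbf 1\approx S[\varphi'(w)]+c\,Ib(W)$ for a constant $c$. This variable is tame and its second moment is bounded below.*

*(iv) Over each sign class, the empirical law of $((IV)_i,(IW)_i,\dots)$ converges in probability to that of $(v,w,\dots)$. This persists under any perturbation which tends to $0$ in probability, uniformly in $i$.*

**Proof.** The bulk fields have the law of $\Pi g$, where $g$ has i.i.d. Gaussian rows with convergent covariance. Split the neurons into two groups. Each group contains equally many neurons of both signs, and at most two thirds of each class.

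Within a class of size $n$, any $n'\le2n/3$ rows of $\Pi g$ have covariance $\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$ tensored with that of one row of $g$. The eigenvalues of the first factor are $1$ and, once, $1-n'/n\ge1/3$. Hence, on each group, the law of $\Pi g$ has a bounded density with respect to that of $g$. Moment bounds and convergence to zero can therefore be proved group by group for i.i.d. rows. This gives (iv), and the Marcinkiewicz–Zygmund inequality gives tameness.

Now shift row $i$ by $a_iy/\sqrt m+y'$, where $y$ is tame, $y'\approx0$, and both are independent of the rows. Condition on the shifts. The centred part of the change in the sum has bounded moments and vanishing variance.

For the mean, let $\Psi(h)=\mathbb E\psi(g_1+h)$. This function is smooth uniformly in $m$, with a gradient of at most linear growth, because each term of $\psi$ is non-smooth in only one non-degenerate coordinate. Over both groups, the mean of the change is
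$$\tfrac{\sqrt m}2\big(\Psi(y'+y/\sqrt m)-\Psi(y'-y/\sqrt m)\big)\approx y\cdot\nabla\Psi(0).$$
For even $\psi$ we have $\nabla\Psi(0)=0$. Taking $y=Ib(V)$ and $y'=I\bar V$ proves (ii) and the expansion in (iii).

Finally, $g$ itself is $\Pi g$ with independent shifts of this form. Thus $S[\psi]\approx m^{-1/2}\sum_ia_i\psi(g_i)$, which gives the covariance in (i). Centring holds because the rows are identically distributed and $\sum_ia_i=0$. Similarly, $S[\varphi'(w)]\approx m^{-1/2}\sum_ia_i(\varphi'(g_i)-cg_i)$. Its limiting variance is positive because $\varphi'$ is bounded and non-constant. ∎

Write $s^\circ=\Pi s$ and $\mu=s\cdot\mathbf 1$.

**Lemma 3 (Gates with a reaction).** *Let $W$ and finitely many $W_l$ be regular, with $w,w_l\ne0$. Let $s_l=s(z_l)$, where $\sqrt m\max_i|(z_l-IW_l)_i|$ is tame. Suppose that*
$$z=IW+\sum_lc_l\,s_l^\circ+(\text{negligible}),$$
*where the $c_l$ are tame and may depend on everything. Put $s=s(z)$ and $\kappa_l=\mathbb E\varphi'(w)\varphi'(w_l)$. Then:*

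*(a) $s\cdot e\approx1$, $\ \mu/\sqrt m\approx0$, $\ |s^\circ|^2\approx\mathbb E\varphi'(w)^2$ and $s^\circ\cdot s_l^\circ\approx\kappa_l$.*

*(b) $F(z)\approx Ib(W)+S[\varphi(w)]+\sum_lc_l\kappa_l$.*

*(c) Suppose either that $z=IW$ and the sum is empty, or that $\varphi=|\cdot|$ and each $w_l$ has a non-zero component $w_l^\perp$ orthogonal to $w$. Then $\mu\approx s(IW)\cdot\mathbf 1$, and for regular $V$,*
$$s\cdot IV^\circ\approx S[\varphi'(w)v]+\sum_lc_l\,\mathbb E[v\hat w_l],\qquad \hat w_l=\frac{2\,w_l^\perp}{\pi\|w\|\,\|w_l^\perp\|}.$$

**Proof.** Part (a) follows from Lemma 2(iv), since $\varphi'$ is odd. For (b), integrate $\nabla F=s$ along the segment from $IW$ to $z$, and use (a) and Lemma 2(ii). The first case of (c) is Lemma 2(ii).

For the second case, put $\tilde z=IW$, $\tilde z_l=IW_l$ and $y=\sqrt m(z-\tilde z)$. By Lemma 2(iv), $y_i=a_i\sum_lc_l\operatorname{sgn}z_{l,i}$ up to an error $\approx0$ uniformly in $i$. We must evaluate
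$$E=m^{-1/2}\sum_ia_iv_i\big(\operatorname{sgn}(\tilde z_i+y_i/\sqrt m)-\operatorname{sgn}\tilde z_i\big),$$
where $v_i=(IV^\circ)_i$ or $v_i\equiv1$. As in Lemma 2, estimates that do not involve $y$ may be proved for i.i.d. rows with independent shifts.

For $\ell\ge1$, the variable $m^{-1/2}\sum_i|v_i|\,1\{|\tilde z_i|\le\ell/\sqrt m\}$ has $L^r$ norm at most $C_r\ell$. Since $\max_i|y_i|$ is tame, summing over its dyadic ranges with Cauchy–Schwarz shows that $E$ is tame. It is therefore enough to prove convergence in probability.

The pair $(w,w_l)$ is non-degenerate. So, for fixed $\ell$, the expected number of indices with $|\tilde z_i|,|\tilde z_{l,i}|\le\ell/\sqrt m$ is bounded. We may thus replace $\operatorname{sgn}z_{l,i}$ by $\operatorname{sgn}\tilde z_{l,i}$. Then $y_i$ is, up to a uniform $o(1)$, constant on each pattern $P$ of the signs $(a_i,(\operatorname{sgn}\tilde z_{l,i})_l)$.

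For each pattern, and for the positive and negative parts of $v_i$, consider the function
$$h\mapsto m^{-1/2}\sum_{i\in P}v_i^\pm\big(\operatorname{sgn}(\tilde z_i+h/\sqrt m)-\operatorname{sgn}\tilde z_i\big).$$
Given the shifts, its variance is $O(m^{-1/2})$. Its mean tends to $h\,p_w(0)\,\mathbb E[v^\pm1_P\mid w=0]$, where $p_w$ is the density of $w$ and $1_P$ prescribes the signs of the $w_l$. The function is monotone, so the convergence is locally uniform in $h$. We may therefore insert the random values $y_i$, which gives
$$E\approx2p_w(0)\sum_lc_l\,\mathbb E[v\operatorname{sgn}w_l\mid w=0].$$
This is $\sum_lc_l\mathbb E[v\hat w_l]$ for Gaussian $v$, and $0$ for $v\equiv1$. ∎

To the vectors $b(V)$ we attach a second Gaussian family, independent of the first, with their limiting Gram matrix. Thus $b(U_a)$ gives $u_a'$, and $b(W_k)$ gives a variable $b_k$.

If a variable is $\approx c\,\nu_\tau+Ib(V)+S[\psi]$, we call $c\,\nu_\tau+b+[\psi]$ its *limit*, where $b$ is the scalar attached to $b(V)$. We denote this middle part by $\operatorname{lin}$. By Lemma 2, second moments converge to those of the limits.

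Until App. C, the letters $w_k,\delta_k,\xi_k$ denote the scalars attached to $W_k,\Delta_k,\Xi_k^\circ$. They depend on $\varepsilon$. Put
$$\mathcal G_k=\operatorname{span}(u,\delta_1,\dots,\delta_k),\qquad \kappa(k,l)=\mathbb E\varphi'(w_k)\varphi'(w_l),\qquad j_l=j(\tau,l).$$

**Lemma 4 (Limit equations).** *Along a subsequence of any sequence of widths, all $W_k$ are regular, and $\lambda_{\tau k}$ and $F(z_{\tau k})$ have limits, denoted $\lambda_{\tau k}$ and $f_{\tau k}$. There are $\omega_k\in\mathcal G_0$ and reals $A_{kl}$, with $1-t_k\le A_{kk}\le1$, such that, with $\bar A_{kl}=\sum_{n=l}^kA_{nl}$,*
$$\delta_k=\omega_k+\sum_{l\le k}A_{kl}\xi_l,\qquad \xi_k\perp\mathcal G_0,\qquad \mathbb E[\xi_k\xi_l]=\sum_{\tau\le l}\alpha_\tau\kappa(j_k,j_l)\,\mathbb E[\lambda_{\tau k}\lambda_{\tau l}]\quad(l\le k),\tag{E1}$$
$$\varepsilon\lambda_{\tau k}+\sum_{l=\tau}^kA_{kl}\,\kappa(j_k,j_l)\lambda_{\tau l}=r_{\tau k}-G_{\tau k}\delta_k-(b_k-b_{k-1}),\tag{E2}$$
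$$\delta_k=\xi_k+\sum_{\tau\le k}\alpha_\tau G_{\tau k}^*\lambda_{\tau k},\qquad \sum_{\tau\le k}\alpha_\tau\operatorname{lin}\lambda_{\tau k}=0,\tag{E3}$$
$$f_{\tau k}=b_k+[\varphi(w_k)]+\sum_{l=\tau}^k\kappa(k,j_l)\bar A_{kl}\lambda_{\tau l},\tag{E4}$$
$$\operatorname{dist}(\delta_k,\mathcal G_{k-1})\ge(1-t_k)\sqrt{\alpha_k\gamma_k}\;\varsigma_k/(\varepsilon+\gamma_k).\tag{E5}$$
*Here $r_{kk}=\nu_k+u_k'-b_{k-1}+[\varphi(u_k)-\varphi(w_{k-1})]$. The map $G_{\tau k}$ is defined on $\mathcal G_T$ by*
$$G_{\tau k}v=[\varphi'(w_{j_k})v]+\sum_{l=\tau}^{j_k}\bar A_{j_kl}\,\lambda_{\tau l}\,\mathbb E[v\hat w_{j_l}],$$
*where the hats are taken relative to $w_{j_k}$.*

**Proof.** We add to the induction the claim
$$R_\tau\Delta_k=\sum_{l=\tau}^kA_{kl}\lambda_{\tau l}\,s_{\tau l}^\circ+(\text{negligible}).\tag{11}$$
By (11) and (E5) at the earlier steps, Lemma 3 applies to every $s_{\tau k}$, and each $r_{\tau k}$ has a limit.

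*Step 1: the update is bounded.* Comparing with $\Delta=0$ in (1) bounds $\|\Delta_k\|$ and $\|\lambda_{\tau k}\|$, hence also $\|\Xi_k\|$ and $\|V_k\|$. In (7), write
$$s\cdot I\Delta_k=s\cdot I\Delta_k^\circ+(s\cdot e)\,Ib(\Delta_k)+\mu\,I\bar\Delta_k.$$
By (5) and Lemmas 2 and 3, every term of (7) other than $(s\cdot e)Ib(\Delta_k)$ is bounded in $L^2$. Since $s\cdot e\approx1$, the vector $b(\Delta_k)$ is bounded.

Let $M_0,M_e\le1$ be the eigenvalues of $M$ on the range of $\Pi$ and on $e$. Multiply (8) by $M\Pi$, take the trace, and use $M_0|s^\circ|^2\le K_\tau$. This gives $M_0\ge1-t_km/(m-2)$. Since $K_\tau$ is bounded, (8) also gives $M_e=O(1/m)$. Put $A_{kk}=\lim M_0$. Then $K_\tau\approx\varepsilon+A_{kk}\kappa(j_k,j_k)$. Moreover, $b(V_k)=b(\Delta_k)-M_eb(\Xi_k)$ is bounded, because $\|b(\Xi_k)\|\le\sqrt m\|\Xi_k\|$.

*Step 2: the reaction is tame.* Write the coefficient of $\Xi_l$ in $V_k$ as $A_{kl}\Pi+A_{kl}'ee^\top+A_{kl}''\mathbf 1\mathbf 1^\top/\sqrt m$. Then
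$$R_\tau V_k=\sum_{l=\tau}^{k-1}\lambda_{\tau l}\Big(A_{kl}\,s_{\tau l}^\circ+A_{kl}'(s_{\tau l}\cdot e)\,e+A_{kl}''\,\mu_{\tau l}\,\mathbf 1/\sqrt m\Big).$$
By (5), the three orthogonal parts of this sum have $L^2$ norms at most $C\|V_k\|$, $C\|b(V_k)\|/\sqrt m$ and $C\|\bar V_k\|$.

By (10), the second moment of $\lambda_{\tau\tau}$ given the field $I_\tau$ is bounded below. Lemmas 2(iii) and 3(a) then bound from below the norms of $\lambda_{\tau\tau}s_{\tau\tau}^\circ$, $\lambda_{\tau\tau}(s_{\tau\tau}\cdot e)$ and $\lambda_{\tau\tau}\mu_{\tau\tau}$. Taking $\tau=k-1,k-2,\dots,1$ in turn, we obtain
$$A_{kl}=O(1),\qquad A_{kl}'\to0,\qquad A_{kl}''=O(\|\bar V_k\|).$$
Equation (9) now shows that $\lambda_{\tau k}$ is tame, and that
$$\big(\varepsilon+A_{kk}\kappa(j_k,j_k)\big)\lambda_{\tau k}\approx r_{\tau k}-s_{\tau k}\cdot I\Delta_k^\circ-Ib(\Delta_k)-\sum_{l=\tau}^{k-1}A_{kl}\kappa(j_k,j_l)\lambda_{\tau l}-\mu_{\tau k}\,I\bar\Delta_k.\tag{12}$$

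*Step 3: the mean row vanishes.* We have $\|\bar\Xi_k\|^2=m^{-1}\sum_\tau\alpha_\tau\|\mu_{\tau k}\lambda_{\tau k}\|^2\to0$. Averaging the rows of (6) therefore gives
$$\|\bar\Delta_k\|^2=\sum_\tau\alpha_\tau\mathbb E[\mu_{\tau k}\lambda_{\tau k}\,I_\tau\bar\Delta_k]+o(1).$$
Insert (12). Up to $\approx$, both $\mu_{\tau k}$ and all terms on its right side except the last are functions of the noise, the bulk fields and the fields $Ib$. These are independent of $I\bar\Delta_k$, so they contribute $o(1)$. The last term contributes a non-positive amount. Hence $\bar\Delta_k\to0$.

It follows that $W_k$ is regular, $\bar V_k\to0$ and $A_{kl}''\to0$. Since $R_\tau\Delta_k=Ms_{\tau k}\lambda_{\tau k}+R_\tau V_k$, this proves (11).

*Step 4: the equations.* The bulk part of $\Delta_k=M\Xi_k+V_k$ and the definition of $\Xi_k$ give (E1). Equation (12) and Lemma 3(c) give (E2). Pairing (6) with $V^\circ$ for regular $V$ gives the first part of (E3).

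Applying $e^\top/m$ to (6) gives $\sum_\tau\alpha_\tau I_\tau^*\lambda_{\tau k}\to0$. The map $I_\tau^*$ annihilates the noise and the even functions $S[\psi]$, so this is the second part of (E3).

Equation (E4) is (11) combined with Lemma 3(b). Finally, $R_k$ annihilates all earlier generators, so (5) gives $\operatorname{dist}(\delta_k,\mathcal G_{k-1})\ge A_{kk}\sqrt{\alpha_k\gamma_k}\,\|\lambda_{kk}\|$. With (10), this proves (E5). ∎

### B.3 Proof of Theorem 1

For OGD, $\kappa(j_k,j_l)=\gamma_\tau$ and $G_{\tau k}=G_\tau$, where $G_\tau v=[\varphi'(w_{\tau-1})v]$. Split $v$ into a multiple of $w_{\tau-1}$ and an independent part, and integrate by parts in the latter. This gives
$$G_\tau^*G_\tau v=\gamma_\tau v+\zeta_\tau\mathbb E[vw_{\tau-1}]\,w_{\tau-1},\qquad G_k^*r_{kk}=\beta_ku_k+\chi_kw_{k-1}.\tag{13}$$

Let $\varepsilon\to0$, with any choice of subsequential limits in Lemma 4. Assume by induction that the covariances up to step $k-1$ converge to those of Sec. 4.1. Assume also that, for $l<k$, the $\lambda_{\tau l}$ stay bounded and $G_\tau^*\lambda_{\tau l}\in\mathcal G_l$. The constants below do not depend on $\varepsilon$. Put
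$$c_\tau=\sum_{l=\tau}^kA_{kl}\lambda_{\tau l},\qquad b=b_k-b_{k-1},\qquad L=1+\|\delta_k\|.$$

**A priori bounds.** Equations (E1) and (E2) read
$$\|\delta_k\|^2=\|\omega_k\|^2+\sum_\tau\alpha_\tau\gamma_\tau\|c_\tau\|^2,\tag{14}$$
$$\gamma_\tau c_\tau=r_{\tau k}-G_\tau\delta_k-b-\varepsilon\lambda_{\tau k}.\tag{15}$$
Multiply (E3) at step $l$ by $A_{kl}$ and sum over $l\le k$:
$$\sum_{l\le k}A_{kl}\delta_l=\delta_k-\omega_k+\sum_\tau\alpha_\tau G_\tau^*c_\tau,\qquad \sum_\tau\alpha_\tau\operatorname{lin}c_\tau=0.\tag{16}$$
By (14), $\|c_\tau\|\le CL$. By (E5), the variables $\delta_1,\dots,\delta_{k-1}$ are uniformly linearly independent, so (16) gives $|A_{kl}|\le CL$. Since $A_{kk}\ge1-t_k$, we conclude that $\|\lambda_{\tau k}\|\le CL$.

**The linear part.** Inserting (15) into the second part of (16) gives
$$b=\frac{\eta_k}{B_k}(u_k'-b_{k-1})+O(\varepsilon L).\tag{17}$$

**Orthogonality of the increments.** For $l<k$, (E3), (E1) and (15) give
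$$\mathbb E[\delta_l\delta_k]=\sum_{\tau\le l}\alpha_\tau\mathbb E\big[\lambda_{\tau l}(\gamma_\tau c_\tau+G_\tau\delta_k)\big]=-\sum_{\tau\le l}\alpha_\tau\mathbb E\big[\lambda_{\tau l}(b+\varepsilon\lambda_{\tau k})\big]=O(\varepsilon L).$$
The term in $b$ vanishes by the second part of (E3). In particular, for $\tau\le k$,
$$\mathbb E[\delta_kw_{\tau-1}]=\mathbb E[\omega_ku_0]+O(\varepsilon L).\tag{18}$$

**The component along the teachers.** By (E5), there is a linear map $P:\mathcal G_k\to\mathcal G_0$ which fixes $\mathcal G_0$ and sends every $\delta_l$ to $0$. It sends every $w_l$ to $u_0$, and $G_k^*r_{kk}$ to $h_k$.

Solve (E2) for $\lambda_{\tau k}$ and use (13). This shows that $G_\tau^*\lambda_{\tau k}$ is a multiple of $\delta_k$ plus an element of $\mathcal G_{k-1}$ of norm $O(L)$. Hence it lies in $\mathcal G_k$, and $PG_\tau^*\lambda_{\tau k}=O(L)$.

Now apply $P$ to the first part of (16). The left side vanishes, and (15), (13) and (18) leave
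$$\omega_k+Z_k\,\mathbb E[\omega_ku_0]\,u_0=\eta_kh_k+O(\varepsilon L).\tag{19}$$

**The length of the step.** Insert (15) into (14), and expand with (13) and (18):
$$\begin{aligned}(1-t_k)\|\delta_k\|^2={}&\|\omega_k\|^2+Z_k\mathbb E[\omega_ku_0]^2-2\eta_k\mathbb E[\omega_kh_k]\\&+\eta_k\big(\varsigma_k^2+\operatorname{Var}(\varphi(u_k)-\varphi(w_{k-1}))\big)\\&+B_{k-1}\|b\|^2+\eta_k\|u_k'-b_{k-1}-b\|^2+O(\varepsilon L^2).\end{aligned}$$
By (19), the first line on the right equals $-\eta_k\mathbb E[\omega_kh_k]+O(\varepsilon L^2)$. By (17), the third equals $\eta_k(B_{k-1}/B_k)\|u_k'-b_{k-1}\|^2+O(\varepsilon L^2)$.

This is (3) up to $O(\varepsilon L^2)$. It also gives $\|\delta_k\|^2\le CL+C\varepsilon L^2$. So $L$ is bounded for small $\varepsilon$, and all the errors tend to $0$.

**Solvability.** It remains to show that $1+q_0Z_k\ne0$ in the limit. Repeat step $k$ with $r_{kk}$ replaced by $\nu_k+\langle\nabla f_{W_{k-1}}(x),W_{k-1}\rangle$. The arguments above apply unchanged, and $Z_k$ is the same.

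The new residual has limit $\nu_k+b_{k-1}+G_kw_{k-1}$. So $h_k$ is replaced by $cu_0$, where $c=\operatorname{Var}(w\varphi'(w))/q>0$. In the limit, (19) gives
$$(1+q_0Z_k)\,\mathbb E[\omega_ku_0]=\eta_kcq_0\ne0,$$
as required.

Thus (17) and (19) have the unique limiting solution (2). The limiting covariance is positive semi-definite, being a limit of covariances, and $\mathbb Ew_k^2>0$ by (E5). This completes the induction. ∎

### B.4 Proof of Corollary 1

The first limit follows from the orthogonality of the increments. The second follows from $\nabla f_W(x)=s(Wx)x^\top$, from $|x|\to1$, and from Lemma 2(iv). Both limits are positive, because $(w_0,w_k)$ is non-degenerate by (E5) and $\varphi'$ is not constant. ∎

## C Missing proofs of Section 5: Generalisation

### C.1 Proof of Theorem 2

On a fresh input there is no reaction. As $d\to\infty$, the residual has the law of $\nu_\tau+F(IU_\tau)-F(IW_k)$. By Lemma 3(b), its limit is the centred variable $[g_{\tau k}]$.

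For a training input, sum (15) over the steps $\tau,\dots,k$:
$$\gamma_\tau\sum_{l=\tau}^k\bar A_{kl}\lambda_{\tau l}=r_{\tau\tau}-G_\tau(w_k-w_{\tau-1})-(b_k-b_{\tau-1})+O(\varepsilon)=[g_{\tau k}+D_{\tau k}]+O(\varepsilon).$$
By (E4), the training residual therefore has limit
$$[g_{\tau k}]-\rho_{\tau k}[g_{\tau k}+D_{\tau k}]+O(\varepsilon)=[e_{\tau k}]+O(\varepsilon).$$
This holds jointly in $k$, so it also gives the forgetting. The variances are continuous in the Gaussian covariance, and App. B.3 lets us send $\varepsilon\to0$. ∎

### C.2 Proof of Corollary 2

Put $c=1-2/\pi$ and $q_k=\mathbb Ew_k^2$. Here $\gamma_k=1$, $\zeta_k=-2/(\pi q_{k-1})$, $h_k=-cu_0$, and $b_k=0$ for $k\ge1$.

Let $q_0\to0$. By induction, $q_l$ has a positive limit for $1\le l<k$. Hence $q_0Z_k\to-2\alpha_1/\pi>-1$, and $\omega_k\to0$. In the limit, $(w_k)$ has independent increments, and (3) becomes
$$q_k=q_{k-1}+\frac{\alpha_k(\varsigma_k^2+cq_{k-1})}{1-t_k},\qquad q_0=0 .$$
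The final test error is $\varsigma_\tau^2+cq_T$. The formula for the correlation of Gaussian signs gives $\rho_{\tau k}=\frac2\pi\arcsin\sqrt{q_{\tau-1}/q_k}$.

(i) We have $\varsigma^2+cq_T=\varsigma^2\prod_k\big(1+\frac{c\alpha_k}{1-t_k}\big)$, which tends to $\varsigma^2(1-\alpha)^{-c}$.

(ii) As $\alpha\to0$, $q_k\sim k\alpha\varsigma^2/T$. Hence $e_{\tau k}-(1-\rho_{\tau k})\nu_\tau\to0$ in $L^2$, which gives the formula. For $k=\tau$ it is $O(1/\tau)$, so its average tends to $0$. For $k=T$, substitute $\tau/T=\cos^2\theta$. The average tends to
$$\frac{4\varsigma^2}{\pi^2}\int_0^{\pi/2}\theta^2\sin2\theta\,d\theta=\Big(\frac12-\frac2{\pi^2}\Big)\varsigma^2 .$$

(iii) The weight of $\varsigma_k^2$ in $q_T$ is $\frac{\alpha_1}{1-t_k}\prod_{l>k}\big(1+\frac{c\alpha_1}{1-t_l}\big)$. The weight at $k+1$ divided by the weight at $k$ is $(1-t_k)/(1-t_k-2\alpha_1/\pi)>1$. The rearrangement inequality concludes. ∎

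### C.3 Proof of Corollary 3

By (2) and (3), $\omega_k=O(\alpha)$. The variables $\delta_k/\sqrt\alpha$ converge to independent non-degenerate Gaussians, independent of $u$. In particular, $w_k-w_{\tau-1}$ has covariance $O(\alpha)$ with $w_{\tau-1}$. Taylor's formula then gives, in $L^2$,
$$1-\rho_{\tau k}=O(\alpha),\qquad D_{\tau k}=\tfrac12\varphi''(u_0)(w_k-w_{\tau-1})^2+o(\alpha).$$
With $\delta'=w_T-w_\tau$, we obtain
$$e_{\tau T}-e_{\tau\tau}=Y-\tfrac12\varphi''(u_0)\,\delta'^2-\varphi''(u_0)\,\delta_\tau\delta'+o(\alpha),$$
where $Y=O(\alpha)$ is a function of $(\nu_\tau,u,u')$. This gives the upper bound.

After division by $\alpha$, the term $\varphi''(u_0)\delta_\tau\delta'$ is asymptotically centred and orthogonal to the other two. Its limiting variance is positive because $\varphi''\not\equiv0$. This gives the lower bound. ∎

## D Missing proofs of Section 6: Refreshing the Jacobians

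We prove Theorem 3 and Proposition 1 together, starting from Lemma 4. All estimates are in $L^2$ and are uniform over $\varepsilon\le\alpha$. Write $b_k^\star$ for the running average of Sec. 6, and define
$$\lambda_{kk}^\star=\nu_k+\big[|u_k|-|u_0|\big]+u_k'-b_k^\star,\qquad \lambda_{\tau k}^\star=b_{k-1}^\star-b_k^\star\quad(\tau<k).$$

**The multipliers.** We show by induction that
$$\lambda_{\tau k}=\lambda_{\tau k}^\star+O(\sqrt\alpha),\quad b_k=b_k^\star+O(\sqrt\alpha),\quad A_{kl}=1_{k=l}+O(\sqrt\alpha),\quad \delta_k=\xi_k+O(\alpha).\tag{20}$$

First note what (20) implies. All increments are $O(\sqrt\alpha)$, so every $\kappa$ is $1-O(\sqrt\alpha)$. Also $\sum_\tau\alpha_\tau\operatorname{lin}\lambda_{\tau l}^\star=0$. Then (E1) gives
$$\mathbb E[\xi_k\xi_l]=1_{k=l}\,q_0\,\theta_{k-1,k}^2+O(\alpha^{3/2}).\tag{21}$$
Moreover, (E4) gives $f_{\tau k}-f_{\tau\tau}=O(\sqrt\alpha)$, because $\sum_{\tau<l\le k}\lambda^\star_{\tau l}=b_\tau^\star-b_k^\star$.

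Assume (20) before step $k$, and put $L=1+\max_\tau\|\lambda_{\tau k}\|$. The maps $G_{\tau k}$ are bounded. For both the plain and the anchored update, $r_{\tau k}=O(\sqrt\alpha)$ when $\tau<k$.

Equations (E1) and (E3) give $\xi_k=O(\sqrt\alpha L)$ and $\delta_k=\xi_k+O(\alpha L)$. Since $|1-A_{kk}|\le\alpha$, it follows that
$$\omega_k+\sum_{l<k}A_{kl}\xi_l=O(\alpha L).$$
By (21), $A_{kl}=O(\sqrt\alpha L)$ for $l<k$. So (E2) becomes
$$\lambda_{\tau k}=1_{\tau=k}\,r_{kk}-(b_k-b_{k-1})+O(\sqrt\alpha L).$$
The second part of (E3) then gives $b_k-b_{k-1}=\frac{\alpha_k}{t_k}(u_k'-b_{k-1})+O(\sqrt\alpha L)$. Hence $L=O(1)$ for small $\alpha$, and (20) follows.

**The angles.** By (20) and (21), for $l\le k$, the difference $w_k-w_l$ has variance $q_0\theta_{l,k}^2+o(\alpha)$ and covariance $O(\alpha)$ with $w_l$. Therefore
$$\kappa(k,l)=1-\tfrac2\pi\theta_{l,k}+o(\sqrt\alpha).\tag{22}$$

**The change of an old prediction.** Fix $\tau<k$. Take the difference of (E4) at steps $k$ and $k-1$, and eliminate $b_k-b_{k-1}$ with (E2):
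$$\begin{aligned}f_{\tau k}-f_{\tau,k-1}-r_{\tau k}={}&\sum_{l=\tau}^{k-1}\big(\kappa(k,j_l)-\kappa(k-1,j_l)\big)\bar A_{k-1,l}\lambda_{\tau l}+\sum_{l=\tau}^{k}\big(\kappa(k,j_l)-\kappa(j_k,j_l)\big)A_{kl}\lambda_{\tau l}\\&+\big[|w_k|-|w_{k-1}|-\operatorname{sgn}(w_{j_k})\delta_k\big]-\sum_{l=\tau}^{j_k}\bar A_{j_kl}\lambda_{\tau l}\,\mathbb E[\delta_k\hat w_{j_l}]-\varepsilon\lambda_{\tau k}.\end{aligned}$$
The three terms on the second line are $o(\sqrt\alpha)$:

- The variable in brackets is at most $2|\delta_k|$ in absolute value. It vanishes when $w_k,w_{k-1},w_{j_k}$ have the same sign, which fails with probability $O(\sqrt\alpha)$.
- The component of $w_{j_l}$ orthogonal to $w_{j_k}$ is $w_{j_l}-w_{j_k}+O(\alpha)$. By (21), its norm has order $\sqrt\alpha$ and its covariance with $\delta_k$ is $O(\alpha^{3/2})$. So $\mathbb E[\delta_k\hat w_{j_l}]=O(\alpha)$.
- The last term is $O(\alpha)$, since $\varepsilon\le\alpha$.

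In the second sum of the first line, the terms with $l<k$ are $O(\alpha)$. Using (20) and (22), we obtain
$$f_{\tau k}-f_{\tau,k-1}-r_{\tau k}=-\frac2\pi\Big(\sum_{l=\tau}^{k-1}(\theta_{j_l,k}-\theta_{j_l,k-1})\lambda_{\tau l}^\star+\theta_{j_k,k}\lambda_{\tau k}^\star\Big)+o(\sqrt\alpha).\tag{23}$$

**Proof of Theorem 3.** Here $r_{\tau k}=0$. Sum (23) over $k=\tau+1,\dots,T$, and recall that $j_\tau=\tau-1$:
$$f_{\tau T}-f_{\tau\tau}=-\frac2\pi\Big(\vartheta\,\lambda_{\tau\tau}^\star+\sum_{l>\tau}\theta_{j_l,T}\,\lambda_{\tau l}^\star\Big)+o(\sqrt\alpha).$$
The variable $\nu_\tau+[|u_\tau|-|u_0|]$ has variance $\Lambda_\tau$ and is independent of $u'$. Taking second moments proves the theorem. ∎

**Proof of Proposition 1.** For the anchored update, the left side of (23) at $k=T$ is $f_{\tau T}-f_{\tau\tau}$. When the teachers coincide, $\lambda_{\tau l}^\star=0$ for $l>\tau$ and $\|\lambda_{\tau\tau}^\star\|^2=\Lambda$. The forgetting is therefore
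$$\frac4{\pi^2}\,\Lambda\,(\theta_{\tau-1,T}-\theta_{\tau-1,T-1})^2+o(\alpha).$$
Substituting $\theta_{l,k}^2=(k-l)\alpha\Lambda/(Tq_0)$ concludes. ∎
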